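# Exact saddle points and a James theorem for infinitely many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in which Banach spaces vector-valued approximation problems can have exact saddle points. Let $\kappa$ be an infinite cardinal, and let the range of a continuous sublinear objective have a network of cardinality at most $\kappa$. Suppose that, on every closed half-space not containing the origin, some linear scalarization attains a positive minimum. We prove that every family of closed convex sets with empty intersection then has at most $\kappa$ members with empty intersection. In particular, if every functional attains one of countably many equivalent norms, then the space has Corson's property (C). For representable spaces, which include all duals of separable spaces, (C) is also sufficient for the existence of such an objective with $\kappa=\aleph_0$. For general spaces it is not. A related solvability property for weakly closed feasible sets characterizes the weakly $K$-analytic spaces.

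## 1 Introduction

Breckner, Hamel, Löhne and Tammer [3] describe approximate solutions of vector-valued approximation problems by approximate saddle points of a Lagrangean which is affine in each variable. One of their reasons for admitting an error is that exact solutions can be missing. Their variables range over reflexive spaces, while the objective may have infinitely many components. This raises the question of which Banach spaces allow the error to be removed by a suitable weighting of the criteria.

For one criterion the answer is the theorem of James [9]. A norm attains its minimum on every closed half-space if and only if the space is reflexive. Reflexivity means that every family of bounded closed convex sets with empty intersection has a *finite* subfamily with empty intersection. The theorem has been localized [10] and extended to nonlinear perturbations [11]. Closest to our question is the version of Delbaen and Orihuela [6] for finitely many sets.

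For infinitely many criteria the answer cannot be reflexivity. If a weakly compact set $Q$ spans a dense subspace of $U$, then every functional attains its supremum on the closed absolutely convex hull of $Q\cup n^{-1}B_U$ for large $n$.

We show that the conclusion of James' theorem survives when "finite" is replaced by the number of criteria. If $\kappa$ is infinite and every functional attains one of $\kappa$ equivalent norms, then every family of closed convex sets with empty intersection has at most $\kappa$ members with empty intersection. Theorem 4 proves this for all continuous sublinear objectives whose range has a network of cardinality at most $\kappa$, provided the attained minima are positive. For $\kappa=\aleph_0$ the conclusion is property (C) of Corson [4]. To our knowledge, no such result was known for arbitrary infinite families of norms.

We then prove a converse for representable spaces (Theorem 7) and show that the converse fails in general (Theorem 8). Finally, we characterize the weakly $K$-analytic spaces by solvability on all weakly closed sets, for coercive objectives with norm separable range (Theorem 9).

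## 2 Terminology and notations

All linear spaces are real and nonzero. Throughout, $U$ is a Banach space with closed unit ball $B_U$, $\kappa$ is an infinite cardinal, and $\mathfrak c=2^{\aleph_0}$. The annihilator of $M\subseteq U$ in $U^*$ is $M^\perp$, and $\operatorname{aco}M$ is the absolutely convex hull of $M$. For a nonempty bounded set $A\subseteq U$ we put
$$p_A(\psi):=\sup\{\psi(u)\mid u\in A\},\qquad \psi\in U^* .$$
A functional *attains* an equivalent norm if it attains its supremum on the closed unit ball of that norm. A set $H\subseteq U^*$ is *$\kappa$-closed* if it contains the weak\* closure of each of its subsets of cardinality at most $\kappa$.

Let $W$ be a locally convex Hausdorff space ordered by a closed pointed convex cone $K_W$, with dual cone $K_W^*$. A mapping $f:U\to W$ is *sublinear* if it is positively homogeneous and subadditive. It is a *vector norm* if, in addition, it is even and vanishes only at $0$.

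A *network* of a topological space is a family of subsets such that every open set is a union of members of the family. Separable metrizable spaces have countable networks. If $T$ is separable and metrizable, then the continuous real functions on $T$ have a countable network for pointwise convergence. It is obtained by requiring finitely many basic open sets to be mapped into prescribed rational intervals.

The space $U$ has *property* $(\mathrm C_\kappa)$ if every family of closed convex subsets with empty intersection has a subfamily of cardinality at most $\kappa$ with empty intersection. We write (C) for $(\mathrm C_{\aleph_0})$. These properties pass to closed subspaces. The sets
$$\{x\in\ell_1(\Gamma)\mid \textstyle\sum_\delta x_\delta=1,\ x_\gamma=0\},\qquad\gamma\in\Gamma,$$
show that $\ell_1(\Gamma)$ fails $(\mathrm C_\kappa)$ for $\kappa<|\Gamma|$.

We use three further classes of spaces.

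- $U$ is *weakly $K$-analytic* if $U=\bigcup_{\sigma\in\mathbb N^{\mathbb N}}\Phi(\sigma)$, where $\Phi$ is weakly upper semicontinuous with weakly compact values. By Talagrand [15], this holds if and only if $U$ is covered by weakly compact sets $Q_\sigma$, $\sigma\in\mathbb N^{\mathbb N}$, with $Q_\sigma\subseteq Q_\tau$ for $\sigma\le\tau$.
- $U$ is *weakly countably determined* [17] if there are weak\* compact sets $Q_n\subseteq U^{**}$ such that, for all $u\in U$ and $z\in U^{**}\setminus U$, some $Q_n$ contains $u$ but not $z$. This class includes the preceding one, and hence all subspaces of weakly compactly generated spaces.
- $U$ is *representable* [7] if it is isomorphic to a closed subspace of $\ell_\infty$ which is an analytic subset of $\mathbb R^{\mathbb N}$. Separable spaces and their duals are representable.

## 3 Formulation of the approximation problem

Let $f:U\to W$ be continuous and sublinear. For a nonempty set $S\subseteq U$ we consider the problem
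$$(\mathrm P(S))\qquad\text{minimize } f(u)\ \text{ subject to } u\in S .$$
A point $u_0\in S$ is *weakly minimal* if $f[S]$ does not meet $f(u_0)-\operatorname{int}K_W$. It is a *nondegenerate solution* if, for some $\lambda\in K_W^*$,
$$0<\lambda\circ f(u_0)=\min_{u\in S}\lambda\circ f(u).$$
Positivity excludes, for instance, weights for which $\lambda\circ f$ vanishes identically.

For $\varphi\in U^*\setminus\{0\}$, let $(\mathrm P_\varphi)$ be the problem with $S=\{u\mid\varphi(u)\ge1\}$. This is the problem of [3] with one scalar constraint and no linear term, and without sign conditions or reflexivity. We call $f$ *attaining* if every $(\mathrm P_\varphi)$ has a nondegenerate solution.

The Lagrangean of [3] takes the form
$$L_\varphi(u,Y,z):=Y(u)+(1-\varphi(u))z,\qquad u\in U,\ Y\in\mathcal Y,\ z\in K_W,$$
where $\mathcal Y$ is the set of continuous linear mappings $Y\le f$. We say that $f$ has the *Hahn-Banach property* if for every $u$ some $Y\in\mathcal Y$ satisfies $Y(u)=f(u)$.

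Let $\lambda\in K_W^*\setminus(-K_W^*)$ and $e\in K_W$. A triple $(u_0,Y_0,z_0)$ is a *$(\lambda,e)$-saddle point* if, for all $u,Y,z$,
$$\lambda\circ L_\varphi(u_0,Y,z)-\lambda(e)\le\lambda\circ L_\varphi(u_0,Y_0,z_0)\le\lambda\circ L_\varphi(u,Y_0,z_0)+\lambda(e).$$
It is *exact* if $e=0$, and *nondegenerate* if the middle term is positive. Three observations connect these notions.

**(S1)** Let $f$ have the Hahn-Banach property. Then $\sup_{Y,z}\lambda\circ L_\varphi(u,Y,z)$ equals $\lambda\circ f(u)$ for feasible $u$, and $+\infty$ otherwise. Hence the first component of a nondegenerate exact saddle point is a nondegenerate solution.

**(S2)** Let $(q_t)_{t\in T}$ be equivalent norms on $U$, and give $W=\mathbb R^T$ the product topology and order. Then $f(u):=(q_t(u))_t$ is a continuous vector norm with the Hahn-Banach property. Fix $t$, let $\lambda$ be evaluation at $t$, and put
$$\mu:=\inf\{q_t(u)\mid\varphi(u)\ge1\}>0,\qquad z_0:=\mu 1_{\{t\}},\qquad Y_0:=\varphi(\cdot)z_0 .$$
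Then $Y_0\in\mathcal Y$ and $L_\varphi(\cdot,Y_0,z_0)\equiv z_0$. So $(u_0,Y_0,z_0)$ is a nondegenerate $(\lambda,e)$-saddle point whenever $\varphi(u_0)=1$ and $q_t(u_0)\le\mu+e(t)$. Such points always exist if $e(t)>0$. They exist for $e=0$ if $\varphi$ attains $q_t$.

**(S3)** Suppose that $f(u)\in\operatorname{int}K_W$ for all $u\ne0$. Then every weakly minimal point $u_0$ of $(\mathrm P_\varphi)$ is a nondegenerate solution. This follows by separating the convex set $f[S]+K_W$ from $f(u_0)-\operatorname{int}K_W$.

We say that $U$ has the *exact saddle point property* if there is a continuous vector norm $f$ on $U$ such that $f$ has the Hahn-Banach property, $f[U]$ has a countable network, and every $L_\varphi$ has a nondegenerate exact saddle point.

## 4 Exact saddle point theorems

The first lemma adapts an argument of Pol [13].

**Lemma 1** *If $U$ fails $(\mathrm C_\kappa)$, then there is a convex $\kappa$-closed set $G\subseteq B_{U^*}\setminus\{0\}$ which meets $M^\perp$ for every $M\subseteq U$ with $|M|\le\kappa$.*

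**Proof.** Call a family of nonempty closed convex sets *free* if it has empty intersection and is stable under intersections of at most $\kappa$ members. By assumption a free family $\mathcal C_0$ exists.

We claim that there are a free family $\mathcal C$ and $\varepsilon>0$ such that no closed ball of radius $\varepsilon$ meets all members of $\mathcal C$. Otherwise we can successively choose closed balls $B_n$ of radius $2^{-n}$ meeting all members of $\mathcal C_{n-1}$, and form the free families $\mathcal C_n:=\{C\cap B_n\mid C\in\mathcal C_{n-1}\}$. Consecutive balls meet, so their centres converge. The limit belongs to every member of $\mathcal C_0$, a contradiction.

Put
$$G:=\{g\in B_{U^*}\mid g\ge\varepsilon\text{ on some }C\in\mathcal C\}.$$
This set is convex and $\kappa$-closed, and $0\notin G$.

Let $|M|\le\kappa$. Apply the claim to the balls centred at the points of the rational span of $M$, and intersect the resulting members of $\mathcal C$. We obtain $C\in\mathcal C$ disjoint from $\operatorname{span}M+\varepsilon\operatorname{int}B_U$. Separation gives $g$ of norm one with $g\in M^\perp$ and $g\ge\varepsilon$ on $C$. ■

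The next theorem is the main step. It makes $\kappa$ support functions exactly constant on one convex set, by means of an efficient point of an auxiliary vector optimization problem.

**Theorem 2** *Let $U$ fail $(\mathrm C_\kappa)$, and let $\mathcal A$ be a family of at most $\kappa$ nonempty bounded subsets of $U$. Then there is a bounded sequence $(\psi_n)$ in $U^*$, with norm closed convex hull $D$, such that:*

*(i) $0$ is a weak\* cluster point of $(\psi_n)$;*

*(ii) $0\notin D$;*

*(iii) $p_A$ is constant on $D$ for every $A\in\mathcal A$.*

**Proof.** We may assume that $B_U\in\mathcal A$. Take $G$ from Lemma 1 and put
$$p:=(p_A)_{A\in\mathcal A},\qquad m_A:=\sup_{u\in A}\|u\|,\qquad R:=\prod_{A\in\mathcal A}[-2m_A,2m_A].$$
The compact space $R$ contains $p[G-G]$ and has a base $\{O_\alpha\mid\alpha<\kappa\}$. We order $R$ coordinatewise. In this proof $M$ always denotes a subset of $U$ with $|M|\le\kappa$.

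Call $H\subseteq G$ *large* if it is convex, is $\kappa$-closed and meets every $M^\perp$. Thus $G$ is large. If $H$ is large, then so is every $H\cap M^\perp$.

*Step 1. The intersection of a decreasing family $(H_\alpha)_{\alpha<\beta}$ of large sets, $\beta\le\kappa$, is large.*

Given $M$, choose $h_\alpha\in H_\alpha\cap M^\perp$. The weak\* closure of $\{h_\gamma\mid\alpha\le\gamma<\beta\}$ is contained in $H_\alpha\cap M^\perp$. These closures form a chain of nonempty compact sets, so they have a common point.

*Step 2. The auxiliary problem.*

For large $H$, $g\in H$ and $r\in R$, the set
$$H(g,r):=\{h\in H\mid p(g-h)\le r\}$$
is convex and $\kappa$-closed. Define
$$\Lambda(H):=\{r\in R\mid H(g,r)\text{ is large for some }g\in H\}.$$
This set contains the greatest element of $R$. Moreover, $\Lambda(H')\subseteq\Lambda(H)$ for large $H'\subseteq H$.

We show that $\Lambda(H)$ is closed. A point $r$ of its closure is the limit of a net $(r_i)_{i\in I}$ in $\Lambda(H)$ with $|I|\le\kappa$. Choose $g_i\in H$ such that $H(g_i,r_i)$ is large. Fix an ultrafilter on $I$ containing all tails, and let $g$ be the weak\* limit of $(g_i)$ along it. Then $g\in H$.

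Given $M$, choose $h_i\in H(g_i,r_i)\cap M^\perp$. The limit $h$ along the same ultrafilter lies in $H\cap M^\perp$. Since each $p_A$ is weak\* lower semicontinuous, $p(g-h)\le r$. Hence $H(g,r)$ is large and $r\in\Lambda(H)$.

*Step 3. There is a large set $H$ with $\Lambda(H')=\Lambda(H)$ for all large $H'\subseteq H$.*

Define large sets $H_\alpha$, $\alpha<\kappa$, recursively. If $G\cap\bigcap_{\gamma<\alpha}H_\gamma$ has a large subset $H'$ with $\Lambda(H')\cap O_\alpha=\emptyset$, let $H_\alpha$ be such a subset. Otherwise let $H_\alpha$ be the whole intersection. By Step 1, $H:=\bigcap_\alpha H_\alpha$ is large.

Suppose that $H'\subseteq H$ is large and $r\notin\Lambda(H')$. Some $O_\alpha$ contains $r$ and misses the closed set $\Lambda(H')$. By construction it misses $\Lambda(H_\alpha)$, and so $r\notin\Lambda(H)$.

*Step 4. Construction of the sequence.*

By compactness and Zorn's lemma, $\Lambda(H)$ has a minimal element $s$. Starting from $G_0:=H$, we define decreasing large sets $G_n$ and points $g_n\in G_{n-1}$. Since $s\in\Lambda(G_{n-1})$ by Step 3, we can choose $g_n$ such that
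$$G_n':=G_{n-1}(g_n,s)$$
is large. The set $G_n$ will be a subset of $G_n'$.

Let $g$ be a rational convex combination of $g_1,\dots,g_n$. Then $g\in H$, and $p(g-h)\le s$ for all $h\in G_n'$ by convexity. For $A\in\mathcal A$ and $k\in\mathbb N$ consider
$$E:=\{h\in G_n'\mid p_A(g-h)\le s_A-1/k\}.$$
Suppose that $E$ meets every $M^\perp$, and let $s'$ arise from $s$ by lowering the coordinate $A$ by $1/k$. Then $s'\in R$ because $E\neq\emptyset$, and $H(g,s')\supseteq E$ is large. This contradicts the minimality of $s$. Hence $E$ misses some $M^\perp$.

There are at most $\kappa$ triples $(g,A,k)$. Let $M_n$ be the union of the corresponding sets $M$, together with one point at which $g_1$ does not vanish. Put $G_n:=G_n'\cap M_n^\perp$. Then
$$p(g-h)=s\tag{1}$$
for all $h\in G_n$ and all rational convex combinations $g$ of $g_1,\dots,g_n$.

Finally, let $h$ be a weak\* cluster point of $(g_n)$, and put $\psi_n:=g_n-h$. Then (i) holds. Since $g_m\in G_n$ for $m>n$, the point $h$ belongs to every $G_n$. By (1) and the norm continuity of each $p_A$, we obtain (iii). In particular the norm is constant on $D$. As $h\in M_1^\perp$, we have $\psi_1\ne0$, and (ii) follows. ■

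**Remark.** Stabilization arguments which produce flat pieces of spheres go back to Day [5]. Theorem 2 implies that a space with a strictly convex dual norm has (C), which can also be derived from [12]. For our purpose the additional condition (i) is decisive.

**Lemma 3** *Let $f:U\to W$ be continuous and sublinear, let $\mathcal N$ be a network of $f[U]$, and let $U_0$ be dense in $U$. Let $\mathcal A$ consist of the nonempty sets*
$$U_0\cap f^{-1}[N]\cap mB_U,\qquad N\in\mathcal N,\ m\in\mathbb N .$$
*Let $(\psi_n)_{n\ge1}$ be a bounded sequence with weak\* cluster point $0$. Suppose that $\varphi:=\sum_n2^{-n}\psi_n\ne0$ and*
$$p_A(\psi_n)\le\max\{0,p_A(\varphi)\}\qquad\text{for all }A\in\mathcal A,\ n\in\mathbb N.\tag{2}$$
*Then $(\mathrm P_\varphi)$ has no nondegenerate solution.*

**Proof.** Suppose that $u_0$ is such a solution, with weight $\lambda$ and value $\mu>0$. On the open set $O:=\{u\mid\lambda\circ f(u)<\mu\}$ we have $\varphi<1$. Every point of $O\cap U_0$ lies in some $A\in\mathcal A$ with $A\subseteq O$. By (2), $\psi_n\le1$ on $O\cap U_0$, and hence on the closure of $O$.

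This closure contains $u_0$, because $tu_0\in O$ for $0<t<1$. Therefore
$$1\le\varphi(u_0)=\sum_n2^{-n}\psi_n(u_0)\le1,$$
and $\psi_n(u_0)=1$ for all $n$. This is impossible, since $0$ is a cluster point of $(\psi_n)$. ■

**Theorem 4** *Let $f:U\to W$ be continuous and sublinear, and let $f[U]$ have a network of cardinality at most $\kappa$. If $f$ is attaining, then $U$ has $(\mathrm C_\kappa)$. In particular, the exact saddle point property implies* (C).

**Proof.** Suppose that $U$ fails $(\mathrm C_\kappa)$. Apply Theorem 2 to the family $\mathcal A$ of Lemma 3 with $U_0=U$. The functional $\varphi=\sum_n2^{-n}\psi_n$ belongs to $D$. So it is nonzero and satisfies (2), and $f$ is not attaining. The last assertion follows from (S1). ■

**Corollary 5** *(j) If $U$ fails $(\mathrm C_\kappa)$, then for any family of at most $\kappa$ equivalent norms there is a functional attaining none of them.*

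*(jj) If $U$ fails* (C)*, then the same holds for every family $(q_t)_{t\in T}$ of equivalent norms such that $T$ is separable metrizable and all functions $t\mapsto q_t(u)$ are continuous.*

*(jjj) Let $U$ fail* (C)*, let $W$ be a separable normed space, and let $f$ be continuous and sublinear with $f(u)\in\operatorname{int}K_W$ for $u\ne0$. Then some $(\mathrm P_\varphi)$ has no weakly minimal point.*

**Proof.** For (j) and (jj), apply Theorem 4 to the vector norm of (S2). Its range has a network of cardinality at most $\kappa$ and $\aleph_0$, respectively. For (jjj) use (S3). ■

**Remark.** The spaces $\ell_\infty$, $L_\infty[0,1]$ and $C[0,1]^*$ contain $\ell_1(\mathfrak c)$. So at least $\mathfrak c$ norms are needed if every functional is to attain one of them. This number is exact, since the norms with unit balls $\operatorname{aco}(\{u\}\cup n^{-1}B_U)$ suffice.

We turn to sufficient conditions.

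**Theorem 6** *Suppose that there is a countable family $\mathcal A$ of bounded subsets of $U$ such that, for every $\varphi\in U^*\setminus\{0\}$, some $u\in U$ satisfies*
$$0<|\varphi(u)|=\inf\Big\{\sup_A|\varphi|\ \Big|\ u\in A\in\mathcal A\Big\}.\tag{3}$$
*Then $U$ has the exact saddle point property. This applies to every weakly countably determined space.*

**Proof.** We may assume that $\mathcal A$ is stable under finite intersections. Let $T$ be the set of sequences $t=(m,A_1,A_2,\dots)$ with $m\in\mathbb N$ and $A_1\supseteq A_2\supseteq\cdots$ in $\mathcal A$. As a subspace of a countable product of countable discrete spaces, $T$ is separable and metrizable.

Put $r_k:=1-2^{-k}$. Let $q_t$ be the equivalent norm with unit ball
$$B_t:=\overline{\operatorname{aco}}\Big(m^{-1}B_U\cup\bigcup_kr_kA_k\Big).$$
If $t$ and $t'$ agree up to the entry $A_k$, then $r_kB_{t'}\subseteq B_t$ and $r_kB_t\subseteq B_{t'}$. Hence each function $t\mapsto q_t(u)$ is continuous, and the range of $f=(q_t)_t$ has a countable network.

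Given $\varphi\neq0$, take $u$ from (3). Choose $m\ge\|\varphi\|/|\varphi(u)|$ and decreasing sets $A_k\ni u$ with $r_k\sup_{A_k}|\varphi|\le|\varphi(u)|$. For this $t$ we have $u\in B_t$ and $|\varphi|\le|\varphi(u)|$ on $B_t$. So $\varphi$ attains $q_t$, and (S2) applies.

Now let $U$ be weakly countably determined by sets $Q_n$. We may assume that they cover $U$ and are stable under finite intersections. Given $\varphi\ne0$, choose $v\in U$ with $\varphi(v)\ne0$. The set $Q:=\bigcap\{Q_n\mid v\in Q_n\}$ is a weakly compact subset of $U$. Let $u$ maximize $|\varphi|$ on $Q$. By compactness,
$$\inf\Big\{\max_{Q_n}|\varphi|\ \Big|\ v\in Q_n\Big\}=|\varphi(u)| .$$
Thus (3) holds for $\mathcal A=\{Q_n\cap U\mid n\in\mathbb N\}$. ■

**Theorem 7** *For a representable Banach space $U$ the following conditions are equivalent:*

*(i) $U$ has the exact saddle point property;*

*(ii) there is an attaining continuous sublinear mapping on $U$ whose range has a network of cardinality less than $\mathfrak c$;*

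*(iii) $U$ has property* (C)*;*

*(iv) $U$ contains no isomorphic copy of $\ell_1(\mathfrak c)$.*

**Proof.** By (S1) and Theorem 4, (i) implies (ii) and (iii), and each of these implies (iv). To derive (i) from (iv), we combine Theorem 6 with the Cantor scheme argument of Rosenthal [14] and of Godefroy and Talagrand [7].

Regard $U$ as an analytic subspace of $\ell_\infty$. There are a complete separable metric space $\Omega$ and a coordinatewise continuous surjection $\pi:\Omega\to B_U$. Let $\Delta$ be the absolutely convex hull of the coordinate functionals. It is weak\* dense in $B_{U^*}$, and $d\circ\pi$ is continuous for $d\in\Delta$. Let $\mathcal A$ consist of the sets $\pi[O]$, where $O$ runs through a countable base of $\Omega$.

Let $\|\varphi\|=1$ and $\chi:=\varphi\circ\pi$. Let $F$ be the closure of the nonempty set $\{|\chi|>1/2\}$. Suppose that $\chi|_F$ is continuous at some point $\xi$. Then $|\chi(\xi)|\ge1/2$, while $|\chi|\le1/2$ outside $F$. So $|\chi|$ is upper semicontinuous at $\xi$ as a function on all of $\Omega$. This gives (3) with $u=\pi(\xi)$.

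It remains to exclude that $\chi|_F$ has no point of continuity. In that case $F$ is covered by the closed sets
$$\overline{F\cap\{\chi<\alpha\}}\cap\overline{F\cap\{\chi>\beta\}},\qquad\alpha<\beta\text{ rational}.$$
By Baire's theorem there are $\alpha<\beta$ and a nonempty relatively open set $V_\emptyset\subseteq F$ in which both $\{\chi<\alpha\}$ and $\{\chi>\beta\}$ are dense.

Suppose that nonempty relatively open sets $V_s\subseteq V_\emptyset$, $s\in\{0,1\}^{n-1}$, are given. In each $V_s$ choose one point with $\chi<\alpha$ and one with $\chi>\beta$. For some $d_n\in\Delta$, the function $d_n\circ\pi$ satisfies the same finitely many inequalities. They persist on relatively open neighbourhoods $V_{s0}$ and $V_{s1}$ of these points. We take these neighbourhoods of diameter at most $1/n$ and with closures in $V_s$.

By completeness, every $N\subseteq\mathbb N$ now determines a point $u_N\in B_U$ with
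$$d_n(u_N)>\beta\quad(n\in N),\qquad d_n(u_N)<\alpha\quad(n\notin N).$$
Take an independent family of $\mathfrak c$ subsets of $\mathbb N$. Let $N_1,\dots,N_k$ be distinct members and $a_1,\dots,a_k\in\mathbb R$. Choose $n$ lying in exactly those $N_i$ with $a_i>0$, and $n'$ lying in exactly the others. Then
$$2\Big\|\sum_ia_iu_{N_i}\Big\|\ge(d_n-d_{n'})\Big(\sum_ia_iu_{N_i}\Big)\ge(\beta-\alpha)\sum_i|a_i| .$$
This contradicts (iv). ■

**Remark.** For separable $Z$, the dual $Z^*$ contains $\ell_1(\mathfrak c)$ if and only if $Z$ contains $\ell_1$ (Pełczyński and Hagler, see [8]). Hence $Z^*$ has the exact saddle point property if and only if $Z$ does not contain $\ell_1$.

The restriction to representable spaces cannot simply be dropped. We use a tree of Todorčević [16]; Banach spaces built on it appear in [1].

**Theorem 8** *There is a Banach space with property* (C) *which carries no attaining continuous sublinear mapping whose range has a countable network.*

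**Proof.** Let $E\subseteq\omega_1$ be stationary with stationary complement. Let $\mathcal T$ be the tree of nonempty compact subsets of $E$, ordered by end-extension. It has no uncountable chain, and each node has infinitely many immediate successors. Call a subset of $\mathcal T$ *dense* if it is upward closed and contains an extension of every node. We need the following standard fact.

(∗) If countably many dense sets are assigned to each node, then above any node there is a limit node $t$ such that every set assigned to a node $a<t$ contains a node below $t$.

Indeed, take a countable elementary submodel $\mathfrak M$ of a large $H(\theta)$ which contains the data and satisfies $\delta:=\mathfrak M\cap\omega_1\in E$. Above the given node choose an increasing sequence $(s_k)$ in $\mathfrak M$ meeting every dense set that belongs to $\mathfrak M$. Then $t:=\{\delta\}\cup\bigcup_ks_k$ is as required, since all its predecessors lie in $\mathfrak M$.

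Let $U$ be the completion of the space $U_0$ of finitely supported functions on $\mathcal T$ under the norm
$$\|x\|:=\sup\Big\{\sum_{t\in b}|x(t)|\ \Big|\ b\text{ is a chain}\Big\}.$$

*Property* (C). Antichains span copies of $c_0$. So for $\psi\in U^*$ and $\eta>0$, the set $\{t\mid|\psi(1_{\{t\}})|\ge\eta\}$ contains no infinite antichain. By the Dushnik-Miller theorem it is countable. Thus every functional has countable support. If $U$ failed (C), the set $G$ of Lemma 1 would contain a sequence with pairwise disjoint supports. Its weak\* limit $0$ would belong to $G$, a contradiction.

*Nonattainment.* Let $\mathcal A$ be a countable family of nonempty bounded subsets of $U_0$. By Lemma 3, it suffices to find a bounded weak\* null sequence satisfying (2) with $\varphi\ne0$.

Fix $A\in\mathcal A$ and a rational $r>0$. Call a pair of nodes $a\le v$ *realized* if there are $x\in A$ and $v'>v$ such that

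- $x$ vanishes on $[a,v)$ and at all nodes $\ge v'$;
- the sum of $x$ over $[v,v')$ exceeds $r$.

If $(a,v)$ is realized and $a\le a_1\le v_1\le v$, then $(a_1,v_1)$ is realized. Call $a$ *good* if all pairs $(a,v)$ with $v\ge a$ are realized, and *bad* if no node $\ge a$ is good. The good and bad nodes together form a dense set. By (∗), some node $t_0$ is good or bad for every pair $(A,r)$.

Suppose that $t_0$ is bad for $(A,r)$, and let $a\ge t_0$. The nodes $v\ge a$ for which $(a,v)$ is not realized, together with the nodes incomparable with $a$, form a dense set. Assign all these sets to $a$.

List the pairs $(A,r)$ for which $t_0$ is good, if there are any, repeating each infinitely often. Choose nodes $t_0<t_1<t_2<\cdots$, with each $t_n$, $n\ge1$, as in (∗). In doing so, take $t_{n+1}\ge v'$, where $x_n$ and $v'$ realize $(t_0,t_n)$ for the $n$th listed pair.

Let $\psi_n$ be summation over the chain $b_n:=\bigcup_{m>n}[t_n,t_m)$. Then $\|\psi_n\|=1$, the sequence is weak\* null, and $\varphi=\sum_{n\ge1}2^{-n}\psi_n\ne0$.

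Suppose that $x\in A$ and $\psi_n(x)>r>0$ with $r$ rational. Since $x$ has finite support, it vanishes on $[a,t_n)$ for some $a\in[t_0,t_n)$, and on $b_m$ for some $m>n$. Choose an immediate successor $v'$ of $t_m$ such that $x$ vanishes at all nodes $\ge v'$. Then $(a,t_n)$ is realized, and so is $(a,v)$ for every $v\in[a,t_n]$.

By the choice of $t_n$, the node $t_0$ cannot be bad for $(A,r)$. So it is good. For infinitely many $N$ we therefore have $x_N\in A$ with $\psi_k(x_N)>r$ for $1\le k\le N$ and $\psi_k(x_N)=0$ for $k>N$. It follows that $p_A(\varphi)\ge r$, which proves (2). ■

## 5 Weakly closed feasible sets

If all weakly closed feasible sets are admitted, a characterization holds without any restriction on $U$.

**Theorem 9** *For a Banach space $U$ the following conditions are equivalent:*

*(i) $U$ is weakly $K$-analytic.*

*(ii) For every $\varepsilon>0$ there is a continuous vector norm $f:U\to\ell_\infty$ with separable range and*
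$$\|u\|\mathbf 1\le f(u)\le(1+\varepsilon)\|u\|\mathbf 1\qquad(u\in U)$$
*which has the following property: on every nonempty weakly closed set, $\lambda\circ f$ attains its minimum for some probability vector $\lambda\in\ell_1$.*

*(iii) There are an ordered normed space $W$, a point $e\in\operatorname{int}K_W$ and a continuous sublinear $f:U\to W$ with separable range and $f(u)\ge\|u\|e$ for all $u$, such that $(\mathrm P(S))$ has a weakly minimal point for every nonempty weakly closed $S$.*

**Proof.** Clearly (ii) implies (iii).

*(iii) implies (i).* We claim that a sequence $(u_k)$ has a weak cluster point whenever $(f(u_k))$ is a Cauchy sequence. Such a sequence is bounded, because $\|u_k\|e\le f(u_k)\le Ce$ for some constant $C$.

Suppose that it has no weak cluster point. Passing to a subsequence, we have $\|u_k\|\ge c>0$ and
$$f(u_{k+1})\le f(u_k)+c4^{-k}e\le(1+4^{-k})f(u_k).$$
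Put $a_k:=\prod_{i\ge k}(1+2^{-i})$ and $v_k:=a_ku_k$. Since $a_k\to1$, the sequence $(v_k)$ has no weak cluster point either. So $S:=\{v_k\mid k\in\mathbb N\}$ is weakly closed. But
$$f(v_k)-f(v_{k+1})\ge a_{k+1}(2^{-k}-4^{-k})f(u_k)\in\operatorname{int}K_W ,$$
so $S$ has no weakly minimal point. This proves the claim.

The completion of $f[U]$ is the image of $\mathbb N^{\mathbb N}$ under a continuous mapping $\pi$. By the claim and Eberlein's theorem, the preimage under $f$ of the compact set $\pi[\{\tau\mid\tau\le\sigma\}]$ has weakly compact closure $Q_\sigma$. These sets increase with $\sigma$ and cover $U$. Hence (i) holds.

*(i) implies (ii).* Let $\Phi$ be as in Section 2. Put $A_\emptyset:=U$. For $s=(s_1,\dots,s_k)\in\mathbb N^k$ put
$$A_s:=s_1B_U\cap\bigcup\{\Phi(\tau)\mid\tau_i\le s_i\text{ for }i\le k\}.$$
Let $g_s\le\|\cdot\|$ be the Minkowski functional of $\operatorname{aco}(A_s\cup B_U)$. We write $sn$ for the sequence $s$ followed by $n$. Then $g_\emptyset=0$, and $g_{sn}\downarrow g_s$ pointwise as $n\to\infty$.

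Choose $c_s\in(0,1]$ with $\sum_sc_s<\infty$. Let $f$ have the countably many components
$$\|\cdot\|\qquad\text{and}\qquad\|\cdot\|+\varepsilon c_sg_{sn}.$$
The vectors $f(u)-\|u\|\mathbf 1$ lie in a countable $c_0$-sum of spaces of convergent sequences. So $f[U]$ is separable.

Let $S$ be nonempty and weakly closed. We choose the weights successively, in the manner of Borwein and Preiss [2]. For a norm $h$ between $\|\cdot\|$ and $(1+\varepsilon)\|\cdot\|$, put
$$S(h,\alpha):=\{u\in S\mid h(u)\le\inf\nolimits_Sh+\alpha\},\qquad\omega(h,s):=\inf_{\alpha>0}\ \sup_{S(h,\alpha)}g_s .$$
All sets $S(h,1)$ lie in one ball $\rho B_U$. If $h'$ is another such norm and $|h-h'|\le\eta\|\cdot\|$, then $S(h',\alpha)\subseteq S(h,\alpha+2\eta\rho)$ for $\alpha\le1$. Therefore an inequality $\omega(h,s)<\delta$ persists under sufficiently small changes of $h$.

Moreover, for $r>0$ we have
$$\omega(h,s)<\delta\quad\Longrightarrow\quad\omega(h+rg_{sn},sn)<\delta\ \text{ for some }n.\tag{4}$$
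Indeed, choose $\alpha>0$ and $x\in S(h,\alpha)$ with $g_s(x)+\alpha/r<\delta$. Then choose $n$ with $g_{sn}(x)+\alpha/r<\delta$. Comparison with $x$ shows that every $y\in S(h+rg_{sn},\beta)$ satisfies $g_{sn}(y)\le g_{sn}(x)+(\alpha+\beta)/r$. Letting $\beta\to0$ gives (4).

We now construct sequences $\sigma^m\in\mathbb N^{\mathbb N}$, $m\in\mathbb N$, starting from empty initial segments and $h=\|\cdot\|$. Each $m$ is treated infinitely often. If step $i$ treats $m$, and $s$ is the current initial segment of $\sigma^m$, we apply (4) with $\delta=1/m$. We then replace $s$ by $sn$ and $h$ by $h+r_ig_{sn}$. Here we choose
$$0<r_i\le2^{-i}\min\{\varepsilon c_s,\eta_1,\dots,\eta_{i-1}\},$$
where $\eta_j>0$ is such that the inequality obtained at step $j$ persists under changes of at most $\eta_j\|\cdot\|$.

The limit norm $h$ equals $\lambda\circ f$ for a probability vector $\lambda$, and
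$$\omega(h,\sigma^m|k)<1/m\qquad\text{for all }m,k.\tag{5}$$

Let $z\in U^{**}$ be a weak\* cluster point of a minimizing sequence for $h$ on $S$. Fix $m$. The set $\bigcup_{\tau\le\sigma^m}\Phi(\tau)$ is weakly compact. By Krein's theorem, so is its closed absolutely convex hull $Q$ (with $Q=\{0\}$ if the set is empty).

Let $\psi\in U^*$ satisfy $p_Q(\psi)+\|\psi\|<1$. By the upper semicontinuity of $\Phi$ and the compactness of $\{\tau\mid\tau\le\sigma^m\}$, we have $|\psi|<1$ on $A_{\sigma^m|k}$ for some $k$. Hence $\psi\le g_{\sigma^m|k}$, and (5) gives $z(\psi)\le1/m$. By the bipolar theorem, $mz\in Q+B_{U^{**}}$.

Thus $z$ has distance at most $1/m$ from $U$ for every $m$, and so $z\in U$. Since $S$ is weakly closed and $h$ is weakly lower semicontinuous, $z$ minimizes $h$ on $S$. ■
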